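# Learning Control Lyapunov Functions from Counterexamples Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control Lyapunov function can be learned from $O(\log(1/\delta))$ counterexamples if a demonstrator supplies inputs that suit a $\delta$-ball of coefficient vectors. We ask how many counterexamples are needed without the demonstrator. The learner sees the plant only at the states returned by an exact, worst-case verifier, and the known bound is $O(\delta^{-r})$ for $r$ basis functions. Fix the number $m\ge1$ of inputs and put $\chi=1-2^{-m-1}$. We prove that, as $\delta\to0$, the optimal exponent of $1/\delta$ for the worst basis is $(\chi+o(1))r$, where $o(1)$ refers to $r\to\infty$. For the monomials of degree $2$ to $D$ in $n$ variables, the exponent is linear in $n$ whatever $D$ is: it lies between $2\chi(n-m-2)$ and $\min\{2n,(1+\chi+o(1))n\}$. The lower bounds use box input constraints, a fixed box of candidates around $|x|^2$, and polynomial plants whose degree may grow as $\delta\to0$.

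## I. Introduction

We study what a demonstrator is worth in the search for a control Lyapunov function (CLF). In the framework of Ravanbakhsh and Sankaranarayanan [1], a learner proposes a candidate, a verifier returns a state at which it fails, and a demonstrator supplies an input for that state. The input turns the counterexample into a half-space constraint. A cutting-plane method then needs only logarithmically many iterations in the robustness radius $\delta$.

Without the input, the constraint is a disjunction. The termination argument for this case removes one small ball of candidates per iteration, which gives $O(\delta^{-r})$ iterations for $r$ basis functions [2]. This does not tell us whether the demonstrator is essential or the learner is merely inefficient. We answer that question by bounding the performance of the best possible learner.

### A. Illustrative Example: One Input

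Take $\dot x=f_0(x)+f_1(x)u$ with $|u|\le1$, and candidates $V_c=c_1x_1^2+c_2x_2^2$ with $c\in[1,2]^2$. Suppose the verifier refutes $\hat c$ at a state where $x_1=x_2$, $f_0=0$ and $f_1=(\hat c_2,-\hat c_1)$. At this state,
$$\dot V_c=2x_1(c_1\hat c_2-c_2\hat c_1)u .$$
A demonstration reveals the sign of $u$ and removes a half-plane. The counterexample alone removes only a line, so about $1/\delta$ such answers may be needed.

With one input and $r$ basis functions, a counterexample still removes a set of codimension at most two. One might therefore expect an exponent independent of $r$. In fact the worst-case exponent is asymptotic to $3r/4$. The verifier can hide the solution on two nested paraboloids, which contribute about $r/2$ and $r/4$.

**Contributions:** For fixed $m$, we find the worst-case exponent to leading order in $r$. For polynomial bases we show that it is at most twice the state dimension. For the full quadratic basis this lowers the known exponent from $n(n+1)/2$ to $2n$, and our lower bound is also linear in $n$. We further show that a logarithmic number of demonstrations is necessary for fast convergence. All bounds count queries, not computation.

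## II. Background

We consider smooth control affine plants
$$\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad u\in U,$$
where $U$ is a polytope. Let $S\subset\mathbb R^n$ be compact with $0$ in its interior. A function $V$ with $V(0)=0$ is a CLF [3] if, for every $x\in S\setminus\{0\}$,
$$V(x)>0\quad\text{and}\quad\min_{u\in U}\nabla V(x)\cdot f(x,u)<0.\tag{1}$$

Candidates have the form $V_c=\sum_{j=1}^rc_jg_j$. The basis functions $g_j$ are smooth and vanish at $0$, and $c$ lies in a compact box $C$. Following [1], we call $c$ *$\delta$-robust* if every vector within distance $\delta$ of $c$ gives a CLF.

A *flat* is an affine subspace. Norms are Euclidean for vectors and Frobenius for matrices, unless stated otherwise.

## III. Learning Without a Demonstrator

**Definition 1 (Problem Statement).** A *setting* consists of $S$, $U$, the basis and $C$. The plant is unknown, but has a $\delta$-robust candidate in $C$. In each call the learner submits some $c\in C$. The verifier accepts if $V_c$ is a CLF. Otherwise it returns a state $x$ violating (1), together with $f_0(x),\dots,f_m(x)$.

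Let $Q(\delta)$ be the least number of calls that guarantees acceptance for all such plants and verifiers. The *exponent* of the setting is at most (at least) $\gamma$ if the upper (lower) limit of $\log Q(\delta)/\log(1/\delta)$, as $\delta\to0$, is at most (at least) $\gamma$.

This is the access to the plant that the learner modules in [1] and [2] use.

**Theorem 1.** *Fix $m\ge1$ and let $\chi=1-2^{-m-1}$.*

1. *Every setting has exponent at most $(\chi+o(1))r$.*
2. *Every setting with a polynomial basis has exponent at most $\min\{2n,(1+\chi+o(1))n\}$.*

*The $o(1)$ terms tend to zero as $r\to\infty$ and $n\to\infty$ respectively, uniformly over settings.*

*Next let $n\ge m+3$ and $U=[-1,1]^m$. Let $C$ be the cube of half-side $1/(2n)$ centered at the coefficients of $|x|^2$.*

3. *The basis $|x|^2,x_1x_2,\dots,x_1x_n$, for which $r=n$, has exponent at least $\chi(r-m-2)$.*
4. *For each $D\ge2$, the basis of all monomials of degree $2$ to $D$ has exponent at least $2\chi(n-m-2)$.*

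*The lower bounds hold for polynomial plants, and for randomized learners that succeed with probability $1/2$.*

We prove the upper bounds here and in Section IV, and the lower bounds in Section V.

### A. What a Counterexample Removes

**Lemma 1.** *A counterexample to $\hat c$ determines a flat through $\hat c$, of codimension at most $m+1$, that contains no CLF.*

*Proof.* If positivity fails at $x$, take all $c$ with $V_c(x)=V_{\hat c}(x)$. Otherwise take all $c$ with $\nabla V_c(x)\cdot f_i(x)=\nabla V_{\hat c}(x)\cdot f_i(x)$ for $0\le i\le m$. ∎

The learner needs a candidate such that every flat through it passes near many other candidates. The following theorem, proved in Section IV, provides one.

**Theorem 2.** *Fix $k\ge1$ and $\epsilon>0$. Let $d$ be large enough, and then $\delta$ small enough. Take a finite family of points in a ball of radius $1/2$ in $\mathbb R^d$, and a flat of codimension at most $k$ through each point. Then some flat of the family passes within $\delta$ of at least a fraction $\delta^{(1-2^{-k}+\epsilon)d}$ of the points.*

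### B. Learner: Choosing a Candidate

The learner maintains a finite set $X$, initially a $\delta/2$-net of $C$ with $O(\delta^{-r})$ points. After a counterexample it deletes the points within $\delta/4$ of the flat from Lemma 1. It submits the point of $X$ that guarantees the most deletions over all possible counterexamples.

*Proof of Theorem 1, parts 1 and 2.* A net point within $\delta/2$ of the robust candidate is never deleted. So if every rejection deletes a fraction $\eta$ of $X$, acceptance occurs within $O(\eta^{-1}\log(1/\delta))$ calls.

Assign to each point of $X$ its worst flat. After rescaling $C$, Theorem 2 with $k=m+1$ and $d=r$ gives part 1.

For part 2, note that the normal space of each flat lies in one of the subspaces
$$\{(\nabla g_j(x)\cdot v)_j:v\in\mathbb R^n\}\quad\text{or}\quad\mathbb R\,(g_j(x))_j,\qquad x\in\mathbb R^n.$$
These have dimension at most $n$. Their orthogonal projectors form a bounded semialgebraic set of dimension at most $n$. Such a set has a $\kappa\delta$-net of size $O(\delta^{-n})$ for each fixed $\kappa>0$ [5, Ch. 5]. Hence a fraction $\Omega(\delta^n)$ of $X$ shares one projector $\Pi$ of the net, of rank at most $n$.

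For such a point $\hat c$, let the rows of $T$ be an orthonormal basis of the normal space of its flat. The distance from $c$ to the flat is
$$|T(c-\hat c)|\le|T\Pi(c-\hat c)|+\delta/8,$$
if $\kappa$ is small. We may therefore work with the projected points in $\mathbb R^n$. A fraction $\Omega(\delta^n)$ of them lie within $\delta/8$ of each other, which gives $\eta=\Omega(\delta^{2n})$. Applying Theorem 2 to them instead gives $\eta=\Omega(\delta^{n+(\chi+\epsilon)n})$ for large $n$. ∎

## IV. Incidences Between Points and Flats

This section proves Theorem 2, and its notation is independent of the plant. The plan follows Cohen, Pohoata and Zakharov [4]: zoom in until the family is well spread, find incidences at a coarse scale, and carry them to the fine scale.

### A. Configurations and Shapes

A *configuration with $k$ rows* is a finite set $\Omega$ with uniform probability $\mu$. Each $\omega\in\Omega$ carries $x_\omega\in\mathbb R^d$ and $T_\omega\in\mathbb R^{k\times d}$, both of norm at most $1/2$. For independent $\omega,\omega'$ put
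$$Z=T_\omega(x_{\omega'}-x_\omega).$$
In Theorem 2, take the rows of $2\sqrt k\,T_\omega$ to be orthonormal normals of the flat, padded with zeros. Put $e^{-L}=\delta/(2\sqrt k)$. We seek pairs with $|Z|\le e^{-L}$.

All constants are fixed first, then $d$ is taken large, and then $L$. Constants in $O(\cdot)$ depend only on $k$. We write $A\lesssim B$ if $A\le K_de^{O(L)}B$ with $K_d$ independent of $L$. Such a factor is $e^{d\,o(L)}$, so it is negligible against $e^{\theta dL}$ for any fixed $\theta>0$.

A *shape* is a pair $z=(a,P)$, with $a\ge0$ and $P\succeq I$ a symmetric $k\times k$ matrix. Put
$$b=\tfrac12\log\det P,\qquad v(z)=(a,b),\qquad|z|=a+b.$$
Let $B_z(\omega)$ be the closed unit ball about $\omega$ for the distance
$$\max\big\{e^a|x_\omega-x_{\omega'}|,\ |P^{1/2}(T_\omega-T_{\omega'})|\big\},$$
and let $F_\omega(z)=-d^{-1}\log\mu(B_z(\omega))$. This function is lower semicontinuous and vanishes at $(0,I)$.

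We partition $\Omega$ into *$z$-cells* in two steps. First use a grid of cubes of diameter $1$ in the coordinates $(e^ax,P^{1/2}T)$. Then split the cube with center $(x_0,T_0)$ by a grid of diameter $e^{-3L}$ in $T_0x$. A set of bounded $z$-diameter meets $\lesssim1$ cells.

A subset of a cell can be *rescaled* to the configuration $(e^a(x-x_0),P^{1/2}(T-T_0))$. Marking rescaled quantities by tildes, we have
$$|Z-e^{-a}P^{-1/2}\tilde Z|\le e^{-3L}.\tag{2}$$
A shape $z'$ of the rescaled set corresponds to $zz'=(a+a',P^{1/2}P'P^{1/2})$, and $v(zz')=v(z)+v(z')$.

**Lemma 2 (Zooming).** *Suppose shapes $z(\omega)$ of size $O(L)$ are assigned to a set of measure $\gtrsim1$. Then there are a shape $z$ and a subset $\Omega'$ of this set, contained in one $z$-cell, with the following properties for all $\omega\in\Omega'$:*

- *the distances defined by $z$ and $z(\omega)$ agree up to a factor $O(1)$;*
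- $\mu(\Omega')\gtrsim e^{-dF_\omega(z(\omega))}$;
- *after rescaling, $\tilde F_\omega(z')\ge F_\omega(zz')-F_\omega(z(\omega))-o(L)$.*

*Proof.* Round $a$ up to an integer, and $P$ to a symmetric integer matrix between $P$ and $P+2kI$. There are $\lesssim1$ outcomes, so a set $\Omega_1$ of measure $\gtrsim1$ shares one outcome $z$.

For a $z$-cell $Q$, let $Q^*$ be the union of the balls $B_{z(\omega)}(\omega)$ over $\omega\in Q\cap\Omega_1$. Each point lies in $\lesssim1$ of the sets $Q^*$. So some nonempty $\Omega'=Q\cap\Omega_1$ has $\mu(\Omega')\gtrsim\mu(Q^*)$, and the claims follow. ∎

**Lemma 3 (Coarse to Fine).** *Let $I\preceq G\preceq e^LI$, $0<\epsilon<\kappa/4$ and $\Delta\ge0$. Suppose that*
$$F_\omega(\log|\lambda|,I)+F_{\omega'}(0,I+\lambda\lambda^t)\ge(1+\kappa)\log|\lambda|-\Delta\tag{3}$$
*for all $\omega,\omega'$ and all $\lambda\in\mathbb R^k$ with $|G^{-1}\lambda|\le1\le|\lambda|$. If $G^{-1}\preceq wI$ and $w\le1$, then*
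$$\Pr(|Z|\le w)\lesssim w^{\epsilon d}\Big(e^{d\Delta}+e^{\epsilon dL}\Pr(|GZ|\le\tfrac1{10})\Big).$$

*Proof.* We use the double large sieve [6, Lemma 2.4] in the following form. If $W\ge1$, $|x_\omega|\le1$, $|\xi_\omega|\le W$ and $|\beta_\omega|\le1$, then
$$|\mathbb E\,\beta_\omega e^{i\xi_\omega\cdot x_{\omega'}}|^2\le K_dW^d\Pr(|x_\omega-x_{\omega'}|\le1/W)\,\Pr(|\xi_\omega-\xi_{\omega'}|\le1).$$
Take $\xi_\omega=T_\omega^t\lambda$, $\beta_\omega=e^{-i\xi_\omega\cdot x_\omega}$ and $W=|\lambda|$. For $\lambda$ as in (3), this gives
$$|\mathbb Ee^{i\lambda\cdot Z}|\le K_de^{d\Delta}|\lambda|^{-\kappa d/2}.$$
If $|G^{-1}\lambda|=t>1$, both probabilities are at most their values at $\lambda/t$. So the same bound holds with an extra factor $t^{(1+\kappa)d/2}$.

Let $\rho$ be the density of $Z+G^{-1}\zeta$, where $\zeta$ is independent of $Z$ and has a fixed smooth density supported in $|\zeta|\le1/20$. The Fourier transform of that density absorbs the extra factor. Hence the derivatives of $\rho$ of order $N=\lceil\epsilon d\rceil$ are at most $K_de^{d\Delta}$.

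The Taylor polynomial of $\rho$ at $0$ of degree $N-1$ thus approximates $\rho(y)$ within $K_de^{d\Delta}|y|^N$. Put $w_0=e^{-L}/20$. Equivalence of norms on polynomials of this degree gives
$$\sup_{|y|\le2w}\rho\le K_dw^N\Big(e^{d\Delta}+w_0^{-N-k}\int_{|y|\le w_0}\rho\Big).$$
The last integral is at most $\Pr(|GZ|\le1/10)$. Finally, $\Pr(|Z|\le w)\le\int_{|y|\le2w}\rho$. ∎

### B. Spread Configurations

For $p\in\mathbb R^2$, call a configuration *$(p,\sigma,L)$-spread* if
$$F_\omega(z)\ge p\cdot v(z)-\sigma L\qquad\text{for all }\omega\text{ and all }|z|\le2L.$$
Let $\phi_k(p)$ be the infimum of those $\epsilon>0$ for which some $\sigma>0$ has the following property: for large $d$ and then large $L$, every such configuration with $k$ rows has $\Pr(|Z|\le e^{-L})\ge e^{-\epsilon dL}$.

**Lemma 4.** *If $p_1+p_2>1$, then $\phi_k(p)=0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We take a nearly extremal counterexample $p$ and show that zooming either improves $p$ or removes a row.

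A pair $(\epsilon,\sigma)$ that works for $p$ also works for every coordinatewise larger vector. This gives a uniformity principle. If every point of a compact set strictly dominates a point where $\phi_k<\epsilon$, then one pair $(\epsilon',\sigma)$ with $\epsilon'<\epsilon$ works on the whole set.

If $p_1>1$ or $p_2>1$, then $\phi_k(p)=0$. Indeed, pigeonholing at the shapes $(L,I)$ and $(0,e^{2L/k}I)$ shows that no spread configuration exists for small $\sigma$.

*Choice of constants.* Suppose $\phi_k(p^0)>0$ with $p_1^0+p_2^0=1+4\kappa>1$. Put
$$\epsilon_0=\min\{\phi_k(p^0),\kappa/10\},\qquad\Phi(p)=p_1+p_2+\kappa|p|^2.$$
Let $\Phi^*$ be the supremum of $\Phi$ on
$$\mathcal B=\{p:p_1+p_2>1,\ \phi_k(p)\ge\epsilon_0\}\subset[0,1]^2.$$
We choose the following, in order.

- By induction, a pair $(\epsilon_0/8,\sigma')$ that works for $k-1$ rows and all $p\in[0,1]^2$ with $p_1+p_2\ge1+2\kappa$.
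- A number $\tau>0$, small in terms of $k,\kappa,\epsilon_0,\sigma'$.
- A point $p\in\mathcal B$ with $\Phi(p)>\max\{1+4\kappa,\ \Phi^*-\tau^2/(4\kappa)\}$. Then $p_1+p_2\ge1+2\kappa$.
- By uniformity, a pair $(\epsilon_1,\sigma_1)$ with $\epsilon_1<\epsilon_0$ that works for $k$ rows and all $p+q$ satisfying
$$|q|\le\kappa/3,\qquad\Phi(p+q)\ge\Phi(p)+\tau^2/(2\kappa).\tag{4}$$
- A number $\epsilon_2$ with $\max\{\epsilon_1,\epsilon_0/2\}<\epsilon_2<\epsilon_0$, and then a small $\theta>0$.

Set
$$t=\theta L,\quad M=\frac{\tau^2t}{\kappa},\quad\Lambda=\frac{\kappa^2}{72M},\quad y_\pm=t\big(\nabla\Phi(p)\pm\tau(-1,1)\big).$$
We show that every $(p,M/L,L)$-spread configuration satisfies
$$\Pr(|Z|\le e^{-L})\gtrsim e^{-(\epsilon_2+O(\theta))dL}.\tag{5}$$
For small $\theta$ this contradicts $p\in\mathcal B$.

*A minimization.* Let $\bar F_\omega(z)=F_\omega(z)-p\cdot v(z)$, which is at least $-M$. For each $\omega$ and each $y\in\{y_+,y_-\}$, minimize
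$$\bar F_\omega(z)+\Lambda|v(z)-sy|^2-sM\qquad\text{over }|z|\le2L,\ 0\le s\le1.$$
The minimum is at most $0$. So a minimizer satisfies
$$\bar F_\omega(z)\le M,\qquad|v(z)-sy|\le12M/\kappa\le\tau t/4.\tag{6}$$
In particular, $|z|$ and $F_\omega(z)$ are $O(\theta L)$.

*Case 1: for at least half of the $\omega$, one of the two minimizers has $s<1$.*

Put $q=2\Lambda(sy-v(z))$, so that $|q|\le\kappa/3$. Optimality in $s$ gives $q\cdot y\ge M$. Hence
$$\Phi(p+q)-\Phi(p)\ge\tau^2/\kappa-\sqrt2\,\tau|q|+\kappa|q|^2\ge\tau^2/(2\kappa),$$
and (4) holds. For $|z'|\le2L$ and $u=v(z')-v(z)$, optimality in $z$ and (6) give
$$\bar F_\omega(z')-\bar F_\omega(z)\ge\max\{q\cdot u-\Lambda|u|^2,\,-2M\}\ge-\tfrac\kappa2|u|.\tag{7}$$
For the last step, use the first term if $|u|\le12M/\kappa$ and the second otherwise.

Fix $q$ to within $1/L$ by pigeonholing, and apply Lemma 2. Let $h=\sigma_1/(8\Lambda)$, a small fixed multiple of $L$. By the first inequality in (7), the rescaled set is $(p+q,\sigma_1,h)$-spread. Thus $\Pr(|\tilde Z|\le e^{-h})\ge e^{-\epsilon_1dh}$.

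By the second inequality, the rescaled set satisfies (3) with $G=e^LI$ and $\Delta=o(L)$. Lemma 3 with $w=e^{-h}$ gives $\Pr(|\tilde Z|\le e^{-L}/10)\gtrsim e^{-\epsilon_2dL}$. The set has measure $\gtrsim e^{-O(\theta dL)}$, so (2) yields (5).

*Case 2: for at least half of the $\omega$, both minimizers have $s=1$.*

Round as in Lemma 2, so that a set $\Omega'$ of measure $\gtrsim1$ shares two shapes $z_\pm$. Put $h=\tau t/k$. By (6),
$$a_--a_+\ge kh,\qquad b_+-b_-\ge kh.$$
The ratio $M/h=k\tau/\kappa$ is as small as we need, by the choice of $\tau$.

In this case write $A\lessapprox B$ for $A\le e^{O(dM)}B$, and put $E(z)=e^{-dp\cdot v(z)}$. Define
$$z_0=\big(a_+,\,2(P_+^{-1}+P_-^{-1})^{-1}\big),\qquad z_1=(a_-,\,P_++P_-).$$
Taking determinants in $P_++P_-=P_+(P_+^{-1}+P_-^{-1})P_-$ gives
$$v(z_0)+v(z_1)=v(z_+)+v(z_-)+O(1).\tag{8}$$

For $\omega\in\Omega'$, let $Q_0$ be the part of its $z_0$-cell in $\Omega'$. Let $Q_\pm$ be the intersection of $Q_0$ with its $z_\pm$-cell. By (6), the balls of the minimizing shapes have measure $\gtrapprox E(z_\pm)$. By packing, $\Omega'$ meets $\lessapprox1/E(z_\pm)$ cells of shape $z_\pm$. Since $P_0\preceq2P_\pm$, the same bound holds for the number of sets $Q_\pm$.

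Summing over cells also shows that
$$\int_{\Omega'}\frac{\mu(Q_+)\mu(Q_-)}{\mu(Q_0)\mu(Q_+\cap Q_-)}\,d\mu\le\mu(\Omega').$$
By Markov's inequality, a set $\Omega''$ comprising at least half of $\Omega'$ therefore has
$$\mu(Q_\pm)\gtrapprox E(z_\pm),\qquad6\,\mu(Q_0)\mu(Q_+\cap Q_-)\ge\mu(Q_+)\mu(Q_-).$$
Spreadness gives $\mu(Q_0)\lessapprox E(z_0)$ and $\mu(Q_+\cap Q_-)\lessapprox E(z_1)$. With (8), we obtain on $\Omega''$
$$\mu(Q_0)\gtrapprox E(z_0),\qquad\frac{\mu(Q_-)}{\mu(Q_0)}\gtrapprox\frac{\mu(Q_+\cap Q_-)}{\mu(Q_+)}.\tag{9}$$

Fix a set $Q_0$ with at least half its mass in $\Omega''$. Consider the sets $A=Q_+\cap\Omega''\subset Q_0$ with $\mu(A)\ge\mu(Q_+)/4$. They carry at least a quarter of $Q_0$.

Let $Z^0$ and $Z^+$ be the versions of $Z$ rescaled by $z_0$ and $z_+$. By (2), on $A\times A$,
$$Z^0=RZ^++O(e^{-h}),\qquad R=P_0^{1/2}P_+^{-1/2}.$$
The matrix $R$ has operator norm at most $\sqrt2$ and determinant $O(e^{-kh})$. So $|R\nu|=O(e^{-h})$ for some unit vector $\nu$.

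Rescale $A$ by $z_+$ and delete the row in direction $\nu$. Since $\mu(A)\gtrapprox E(z_+)$, the result is a $(p,\sigma',h)$-spread configuration with $k-1$ rows. By induction, a fraction $e^{-\epsilon_0dh/8}$ of the pairs $(\omega,\omega')\in A\times A$ have $|Z^0|=O(e^{-h})$.

This bound on $Z^0$ survives if $\omega'$ is replaced by any member of its set $Q_-$, because $a_--a_+\ge h$. For each $\omega$, sum the second inequality of (9) over these sets $Q_-$. On $Q_0\times Q_0$ we get
$$\Pr\big(|Z^0|\le O(e^{-h})\big)\gtrapprox e^{-\epsilon_0dh/8}.$$
By the first inequality of (9), the rescaled $Q_0$ satisfies (3) with $G=e^LI$ and $\Delta=O(M)$. Since $\epsilon_0h/8+O(M)\le\epsilon_0h/4$, Lemma 3 gives $\Pr(|Z^0|\le e^{-L}/10)\gtrsim e^{-\epsilon_2dL}$. Again (5) follows. ∎

### C. Proof of Theorem 2

Fix a small $\kappa>0$. For a shape $z$ let $G(z)=e^{L-a}P^{-1/2}$, with log-eigenvalues $\ell_1\ge\dots\ge\ell_k$. Put
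$$J(z)=\sum_i2^{-i}\max\{\ell_i,0\}=\int_0^\infty(1-2^{-n(t)})\,dt,\qquad n(t)=\#\{i:\ell_i>t\}.$$

*Zooming in.* Let $z(\omega)$ minimize $F_\omega+(1+\kappa)J$ over all shapes. We may take $a\le L$ and $P\preceq e^{2L}I$, since truncating them enlarges the ball and leaves $J$ unchanged. Comparison with $(0,I)$ gives
$$F_\omega(z(\omega))\le(1+\kappa)(1-2^{-k})L.\tag{10}$$
Apply Lemma 2, and rotate the rows so that $G=G(z)$ is diagonal.

*Removing small rows.* Fix a small $\varrho>0$. One of the intervals $(\varrho^{i+1}L,\varrho^iL]$, $0\le i\le k$, contains no log-eigenvalue of $G$. Write it as $(2\varrho h,2h]$. Call a row *large* or *small* according as its log-eigenvalue lies above or below this interval.

Pigeonhole each small row of $G\tilde T$ to within $1/(100k)$ of a fixed vector. Then fix that vector's product with $\tilde x$ to the same accuracy. This keeps a fraction $\gtrsim e^{-2k\varrho hd}$ of the set, on which the small coordinates of $G\tilde Z$ are at most $1/(50k)$.

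Delete the small rows, leaving $j$ rows. This changes $J$ by at most $2\varrho h$. From now on $G$, $J$ and the tildes refer to the remaining configuration. By minimality,
$$\tilde F_\omega(z')\ge(1+\kappa)\big(J(z)-J(zz')\big)-O(\varrho h).\tag{11}$$
We claim that
$$\Pr(|G\tilde Z|\le1/10)\gtrsim e^{-\kappa dL/5}.\tag{12}$$
This is trivial if $j=0$, so assume $j\ge1$.

*The coarse scale.* Let $|z'|\le2h$. Passing from $z$ to $zz'$ lowers each $\ell_i$ by $a'+\beta_i$, where $\beta_i\ge0$ and $\sum\beta_i=b'$. All the $\ell_i$ stay positive. So $J$ drops by at least $(1-2^{-j})a'+2^{-j}b'$. For small $\varrho$, (11) and Lemma 4 with $p=(1+\kappa)(1-2^{-j},2^{-j})$ give
$$\Pr(|\tilde Z|\le e^{-h})\ge e^{-\kappa dh/10}.$$

*The fine scale.* Let $|G^{-1}\lambda|\le1$ and $s=\log|\lambda|\ge0$. The shape $(s,I)$ lowers $J$ by $\int_0^s(1-2^{-n(t)})\,dt$.

The shape $(0,I+\lambda\lambda^t)$ replaces $G^{-2}$ by $G^{-2}+G^{-1}\lambda\lambda^tG^{-1}$, which is at most $2I$. The sum of the $\ell_i$ drops by at least $s$, and none falls below $-1$. By interlacing, $n(t)$ drops by exactly one on a set of $t>0$ of length at least $s-1$. There the integrand of $J$ drops by $2^{-n(t)}$, which is nondecreasing in $t$. So $J$ drops by at least $\int_0^s2^{-n(t)}dt-1$.

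The two drops add up to at least $s-1$. Hence (11) gives (3) with $\Delta=O(\varrho h)$, and Lemma 3 proves (12).

By (2), (10) and (12), some $\omega$ has $|Z|\le e^{-L}$ for a set of $\omega'$ of measure $\gtrsim e^{-(1-2^{-k}+2\kappa+k\varrho)dL}$. Taking $\kappa$ and $\varrho$ small completes the proof. ∎

## V. Hard Instances

We now build many hidden solutions such that every candidate has a counterexample affecting at most one of them. A tangent plane isolates a point of a paraboloid. The difficulty is that the learner may also submit points above the paraboloid, where every hyperplane crosses it. We deal with these points first.

### A. Covering the Region Above a Paraboloid

The next lemma is a form of the Venetian blind construction [8], [9]. For a family $\Gamma$ of functions, write $\Gamma(\xi)=\{\ell(\xi):\ell\in\Gamma\}$.

**Lemma 5.** *Given $N$, $R>2$ and $\epsilon>0$, there are $0<\zeta\le1/2$ and a compact family $\Gamma$ of affine functions on $\mathbb R^N$ such that:*

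- *$\Gamma(\xi)\supset[0,1]$ if $|\xi|_\infty\le1$;*
- *$\Gamma(\xi)\subset[-1/80,2]$ if $|\xi|_\infty\le R$;*
- *the $\zeta$-neighborhood of $\Gamma(\xi)$ has length at most $\epsilon$ if $2\le|\xi|_\infty\le R$.*

*Proof.* We use families $\{\ell_i+sw/M:1\le i\le M,\ |s|\le1/2\}$ with $w$ affine. Their values at $\xi$ form $M$ intervals of total length $|w(\xi)|$. Start with $M=1$, $\ell_1=1/2$ and $w=1$.

By subdividing, we can make $M$ arbitrarily large without changing the family. Then replace $w$ by some $w'$ with $w'\ge w>0$ on $[-1,1]^N$. This preserves the first property. For large $M$, it keeps the new $\Gamma(\xi)$ in an arbitrarily small neighborhood of the old one, uniformly for $|\xi|_\infty\le R$.

Treat the $2N$ signed coordinate vectors $e$ in turn. Let $A$ be the maximum of the current $w$ on $[-1,1]^N$. Perform the replacements $w'=A(b-e\cdot\xi)$, with $b$ increasing from $2$ past $R$ in steps of $\epsilon/(2A)$.

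After step $b$, the $\epsilon/(4M)$-neighborhood of $\Gamma(\xi)$ has length at most $\epsilon$ wherever $|e\cdot\xi-b|\le\epsilon/(2A)$. There are finitely many steps. Choose all later perturbations, and finally $\zeta$, small enough to stay inside these neighborhoods and to preserve the second property. ∎

**Lemma 6.** *Given $N$ and $\epsilon>0$, there is $K$ such that, for all small $\delta$, some random set $\mathcal Y\subset[0,1]^N$ has the following properties.*

- *Each point belongs to $\mathcal Y$ with probability at least $\delta^\epsilon$.*
- *For every $u\in[0,1]^N$ and $Y\ge|u|^2+K\delta$, there is an affine $\ell$ with $\ell(u)=Y$, $|\nabla\ell|\le K$, and $\big|\ell(u')-|u'|^2\big|>\delta$ for all $u'\in\mathcal Y$.*

*Proof.* If $Y\ge N+2$, a constant function works. Otherwise choose a power of two $s$ with
$$10Ns^2\le Y-|u|^2\le40Ns^2.$$
Then $K\delta/(40N)\le s^2\le1$. For $K\ge40N$, at most $\log_2(1/\delta)$ values of $s$ occur.

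Take $\Gamma$ and $\zeta$ from Lemma 5 with $R=10N$ and a small tolerance $\epsilon'$. For each $s$, draw an independent uniform $\beta_s\in[0,1]$ and tile $[0,1]^N$ by cubes of half-side $s$. To the cube with center $b$, assign the affine functions
$$u'\mapsto|b|^2+2b\cdot(u'-b)+s^2\big(5N+\beta_s+40N\ell(\xi)\big),\qquad\xi=\frac{u'-b}{s},\quad\ell\in\Gamma.$$
Their gradients are bounded. One of the functions assigned to the cube of $u$ takes the value $Y$ at $u$.

Each function differs from $|u'|^2$ by $s^2$ times
$$5N+\beta_s+40N\ell(\xi)-|\xi|^2.\tag{13}$$
For $|\xi|_\infty\le2$, (13) is at least $1/2$. For $|\xi|_\infty\ge R$, we have $|\ell(\xi)|\le2|\xi|_\infty/R$, so (13) is at most $-1$. In the remaining range, the probability that (13) lies in $(-\zeta,\zeta)$ for some $\ell$ is at most $40N\epsilon'$.

Let $\mathcal Y$ consist of the points for which this never happens. For each $s$, a given point is in the remaining range for at most $(R+1)^N$ cubes. Independence over $s$ gives the first property when $\epsilon'$ is small. Taking $K>40N/\zeta$, and larger than the gradient bound, gives the second. ∎

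### B. Hidden Quadratic Forms

Fix $\epsilon>0$. From here on, constants may depend on the setting and on $\epsilon$.

Let $\nu=n-m-2$. Split the state indices into the first index $*$, a set $A$ of size $\nu$, and $m+1$ further indices labelled $0,\dots,m$. We describe the construction for part 4, with $N=2\nu$. For part 3, take $N=\nu$, omit the vectors $\eta_j$, and set $a=0$.

Put $\delta_j=\delta^{2^{-j}}$ and $\rho_j=\delta/\delta_j$, so that $\rho_{j+1}=\rho_j\sqrt{\delta_j}$. A *word* $w$ is a sequence of digits $(\xi_j,\eta_j)\in\mathbb R^\nu\times\mathbb R^\nu$ for $0\le j\le m$. The coordinates of digit $j$ lie in $[0,1/2]\cap K'\sqrt{\delta_j}\,\mathbb Z$, where $K'$ is large compared with the constant $K$ of Lemma 6. Define
$$\xi=\sum_i\rho_i\xi_i,\qquad a_j=\sum_{i<j}\rho_i\eta_i,\qquad u_j=\Big(\rho_j^{-1}\sum_{i\ge j}\rho_i\xi_i,\ \eta_j\Big)\in[0,1]^N,$$
$$y_j(w)=\rho_j|u_j|^2+2a_j\cdot\eta_j.$$

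Take independent sets $\mathcal Y_j$ from Lemma 6 at the resolutions $\delta_j$. Call $w$ *hidden* if $u_j\in\mathcal Y_j$ for all $j$. There are $\Omega(\delta^{-\chi N})$ words, each hidden with probability at least $\delta^{2\epsilon}$. Fix an outcome with
$$\mathcal N=\Omega(\delta^{-\chi N+2\epsilon})\tag{14}$$
hidden words.

For $y\in\mathbb R^{m+1}$, let $H(w,y)$ be the symmetric matrix with unit diagonal, with
$$H_{*A}=\theta\xi,\qquad H_{Aj}=\theta\eta_j,\qquad H_{*j}=\theta^2y_j,$$
and with all other entries zero. Here $\theta$ is a small constant. The *hidden matrices* are $H(w,y(w))$ for hidden $w$. Their quadratic forms lie well inside $C$.

**Lemma 7.** *There is a constant $\kappa>0$ with the following property. Let $\hat H$ be the matrix of the quadratic part of any candidate in $C$. Then there are uniformly bounded vectors $x,v_0,\dots,v_m$ such that*
$$v_0\cdot\hat Hx>0,\qquad v_i\cdot\hat Hx=0\quad(i\ge1),$$
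*and at most one hidden matrix $H$ satisfies*
$$v_0\cdot Hx\ge-\kappa\delta,\qquad|v_i\cdot Hx|\le\kappa\delta\quad(i\ge1).\tag{15}$$

We say that the tuple $(x,v_0,\dots,v_m)$ *catches* $H$ if (15) holds.

*Proof.* The choice of $C$ gives $\hat H\succeq I/2$. We may normalize $\hat H_{**}=1$. A single equation $v\cdot Hx=0$ can be imposed by taking $v_0=x$, $v_1=v$ and the other vectors zero.

*Testing entries.* The following equations have this form:
$$(e_*-\sqrt t\,e_i)\cdot H(e_*+\sqrt t\,e_i)=H_{**}-tH_{ii}=0,$$
$$(e_{i'}-te_i)\cdot He_i=H_{ii'}-tH_{ii}=0.$$
Choose $t$ so that $\hat H$ satisfies the equation. If $t$ is more than $\kappa\delta$ from every value that the same ratio takes on matrices $H(w,y)$, nothing is caught and we are done.

Otherwise, since the words form a product set, $\hat H$ is within $O(\kappa\delta)$ of some $H(w,y)$ with $y$ bounded. The word $w$ need not be hidden.

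*Testing digits.* Put $Y_j=(y_j-2a_j\cdot\eta_j)/\rho_j$. Let $J$ be the first level with $Y_J\ge|u_J|^2+K\delta_J$.

- If $J$ exists, take $\ell_J$ from Lemma 6 with $\ell_J(u_J)=Y_J$. Put $a=2a_J+\rho_J\nabla_\eta\ell_J$, where $\nabla_\eta$ is the gradient in the second block of variables.
- Otherwise put $J=m+1$ and $a=2a_{m+1}$.

For $j<J$, define an affine $\ell_j$ with $\ell_j(u_j)=Y_j$ as follows. The first block of its gradient is that of $2u_j$, and the second is $(a-2a_j)/\rho_j$. Then $\nabla\ell_j=2u_j+O(K\sqrt{\delta_j})$.

Let $w'$ be a hidden word that agrees with $w$ before level $j$, where $j\le\min\{J,m\}$. Marking its data by primes, we have
$$\rho_j\big(|u_j'|^2-\ell_j(u_j')\big)=y_j'-a\cdot\eta_j'-s_j\cdot\xi'+b_j=:\varphi_j.$$
Here $s_j$ and $b_j$ are bounded and do not depend on $w'$. The affine function $\varphi_j$ vanishes at the data of $(w,y)$.

Suppose $j<J$ and $w'$ differs from $w$ at level $j$. Then $\Delta=|u_j'-u_j|\ge(K'-1)\sqrt{\delta_j}$, so
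$$\varphi_j\ge\rho_j\big(\Delta^2-O(K\sqrt{\delta_j})\Delta-K\delta_j\big)>\delta.$$
If $j=J$, then $|\varphi_j|>\delta$ by Lemma 6.

So for $J=0$, no hidden word has $|\varphi_0|\le\delta$. For $J\ge1$, no hidden word other than $w$ has both $\varphi_0\le\delta$ and $|\varphi_j|\le\delta$ for $1\le j\le\min\{J,m\}$.

*Using one state.* Take $x=e_*-\theta a$, with $a$ placed in the coordinates $A$. Every matrix $H=H(w',y')$ satisfies
$$(Hx)_j=\theta^2(y_j'-a\cdot\eta_j'),\qquad(Hx)_A=\theta(\xi'-a),\qquad(Hx)_*+\theta a\cdot(Hx)_A=1-\theta^2|a|^2.$$
For small $\theta$, the last quantity is a constant in $[1/2,1]$. Hence $\varphi_j=\bar v_j\cdot Hx$ for a bounded vector $\bar v_j$.

Now $\bar v_j\cdot\hat Hx=O(\kappa\delta)$, while $x\cdot\hat Hx$ is bounded below. Adding $O(\kappa\delta)x$ to $\bar v_j$ makes it vanish on $\hat Hx$. If $J=0$, impose the single equation given by $\bar v_0$. Otherwise take $v_0=-\bar v_0+\kappa\delta x$ and $v_j=\bar v_j$, with unused vectors zero.

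These adjustments change the values on hidden matrices by $O(\kappa\delta)$. For small $\kappa$, at most the word $w$ is caught. ∎

### C. Constructing the Plants

*Proof of Theorem 1, parts 3 and 4.* Let $\Lambda$ be a large constant times $1/\delta$. The tuple given by Lemma 7 satisfies
$$v_0\cdot\hat Hx>\Lambda\sum_{i\ge1}|v_i\cdot\hat Hx|.$$
This condition is open in $\hat H$. By compactness, a finite list of tuples serves all of $C$ with a uniform margin.

To the $l$-th tuple assign the state $x^l=t_lx$ and the values
$$f_0(x^l)=v_0,\qquad f_i(x^l)=\Lambda v_i.$$
Choose the $t_l>0$ so that these states are distinct and very close to $0$. We have $\nabla V_c(t_lx)=2t_l(\hat Hx+O(t_l))$, so terms of degree above two have no effect on the inequalities. Thus every candidate violates (1) at some listed state.

Fix a hidden matrix $H$. Let $\mathcal B$ be the ball of radius $\kappa'\delta$ about its coefficient vector, with $\kappa'$ a small constant. If tuple $l$ does not catch $H$, then one input $u^l\in\{0,\pm e_1,\dots,\pm e_m\}$ decreases every candidate in $\mathcal B$ at $x^l$. Use $0$ if the first condition in (15) fails, and the appropriate $\pm e_i$ otherwise.

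Interpolate the values at these non-catching states by polynomial fields $\bar f_0,f_1,\dots,f_m$, with $\bar f_0(0)=0$. With the product taken over the same states, define
$$f_0(x)=\bar f_0(x)-\Lambda'x\prod_l|x-x^l|^2.$$

For $c\in\mathcal B$ and $x\in S$, we have $x\cdot\nabla V_c\ge|x|^2/2$ and $\nabla V_c\cdot\bar f_0=O(|x|^2)$. So the added term never increases $\dot V_c$. The input $u^l$ therefore works on a neighborhood of $x^l$ that does not depend on $\Lambda'\ge0$. For large $\Lambda'$, the input $0$ works on the rest of $S\setminus\{0\}$. This gives a polynomial plant $f^H$ for which all of $\mathcal B$ consists of CLFs.

The verifier for $f^H$ finds the first tuple in the list that refutes the submitted candidate. If that tuple does not catch $H$, the verifier returns its state, which is a true counterexample. Otherwise it gives any correct answer.

Until $H$ is caught, the learner is rejected and its answers do not depend on $H$. For fixed random choices, $q$ calls therefore succeed on at most $q$ of the $\mathcal N$ plants. Averaging shows that success probability $1/2$ requires $q\ge\mathcal N/2$. Since $\epsilon$ was arbitrary, (14) gives the exponent $\chi N$. ∎

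**Corollary 1.** *In the settings of parts 3 and 4, let $\gamma$ be the stated lower bound. Allow the learner $q$ verifier calls and $t$ demonstrations at counterexample states. If it succeeds with probability $1/2$ for every plant and every demonstrator that decreases all candidates in a $\delta$-ball of CLFs centered in $C$, then*
$$q\,(2m+1)^t\ge\delta^{-\gamma+o(1)}.$$
*In particular, $q=\delta^{-o(1)}$ requires $t=\Omega(\log(1/\delta))$.*

*Proof.* The inputs in the last proof define such a demonstrator for $f^H$, with at most $2m+1$ values. For each of the $(2m+1)^t$ sequences of demonstrations, the learner catches at most $q$ hidden matrices. ∎

## VI. Related Work

**Counterexample-Guided Synthesis:** The alternation of learner and verifier is due to Solar-Lezama et al. [11]. Its use for CLFs of switched systems, with the packing bound we improve on, appears in [2]. The demonstrator and the logarithmic bound were introduced in [1]. Later work treats uncertain linear systems [12], stability of black-box systems [13], and the sample complexity of control from expert records [14]. We know of no earlier lower bound for the problem in Definition 1. Our final counting step is the standard adversary argument for equivalence queries [15].

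**Lower Bounds for Incidences:** The closest result to Theorem 2 is that of Cohen, Pohoata and Zakharov [4], who obtain the exponent $3/2$ for points and lines in the plane. Pohoata [16] showed that this exponent is sharp. We take from [4] the use of anisotropic rescaling, a spreading condition with two exponents, and approximate independence of position and direction. Dąbrowski, Goering and Orponen [17] use smoothness to pass between scales, as Lemma 3 does. The penalized minimization in Lemma 4 is modelled on the mean value inequalities of Clarke and Ledyaev [7]. Our additions are the removal of one row at a time and the weights $2^{-i}$, which handle every fixed codimension in high dimension.

**Nikodym Sets:** Tangents to parabolas are a known source of points with private lines [16], [18], and Hunter et al. [18] relate such configurations to Nikodym sets over finite fields. Private flats alone give no lower bound for learning. Points on a sphere have private half-spaces, yet cutting planes find them quickly. Lemma 6 supplies the missing covering property. It builds on the methods of Davies [8] and Falconer [9]; see also [10].

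## VII. Conclusion and Future Work

For a learner that sees the plant only through counterexamples, a demonstrator replaces a power of $1/\delta$ by a logarithm. For fixed $m$ and the worst basis, that power is asymptotic to $(1-2^{-m-1})r$. For polynomial bases it is at most $2n$.

Several questions remain. For the full polynomial bases our leading coefficients differ by $2^{-m-1}$: with one input they are $3/2$ and $7/4$. We give no explicit rate for the $o(1)$ terms, so the exponents in small dimensions are open. Finally, the lower bounds do not cover learners that analyze the plant symbolically or know a bound on its degree.
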